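\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tz}{\widetilde{z}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}

\title{Efficient Minimax Policies for Online Linear Optimization\\ with Bandit Feedback Need Not Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online linear optimization with bandit feedback, a regret of order $d\sqrt n$, up to logarithms, is attainable in polynomial time whenever linear functions can be optimized over the action set. Some action sets have a much smaller minimax regret, and efficient policies attaining it have been found one set at a time. We show that such policies need not exist. First, with oracle access, there are symmetric convex bodies whose minimax regret is $\sqrt{dn}$ up to logarithms, and on which every program of polynomial length making polynomially many oracle calls has regret $\Omega(d\sqrt n)$. This holds after unlimited preprocessing, and the factor $\sqrt d$ is the largest possible. Second, we give an explicit sequence of symmetric convex bodies, with polynomial-time linear optimization and minimax regret at most $d^{3/4+\epsilon}\sqrt n$ up to logarithms, on which an efficient policy with regret $o(d\sqrt n)$ could be used to factor integers. When the body is part of the input, coming within a factor $d^{1/4-\epsilon}$ of its minimax regret is NP-hard. These hardness results use i.i.d.\ losses and horizons polynomial in $d$.
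\end{abstract}

\section{Introduction}

Let $\cA\subset\R^d$ be a convex body that is symmetric about the origin, and let $\cZ=\{z: |a^\top z|\le 1\ \forall a\in\cA\}$ be its polar. In each round $t=1,\dots,n$, a player selects $a_t\in\cA$ while an adversary selects $z_t\in\cZ$. The player pays $a_t^\top z_t$ and is told this number only. Both sides may randomize and may use what they have seen in earlier rounds. The regret is
$$R_n=\E\sum_{t=1}^n a_t^\top z_t-\min_{a\in\cA}\E\sum_{t=1}^n a^\top z_t .$$
The \emph{minimax regret} $R_n^*(\cA)$ is the infimum over policies of the supremum of $R_n$ over adversaries. We ask how close to $R_n^*(\cA)$ a computationally efficient policy can come, given that linear optimization over $\cA$ is easy.

An adversary is called i.i.d.\ if it draws the $z_t$ independently from a fixed law on $\cZ$. We write $\|\cdot\|$ for the Euclidean norm, $B^m$ for the Euclidean unit ball of $\R^m$, and $c,C$ for positive numerical constants.

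\subsection{Contributions and relation to previous works}

\citet{BCK12} proved that exponential weights with John's exploration has regret $O(d\sqrt{n\log n})$ on every action set, and they pointed out that John's ellipsoid can be hard to compute. For this worst-case rate the difficulty was removed by \citet{HK16}, whose policy runs in polynomial time; see \citet{Ito19} and \citet{Wei26} for other oracle-based policies. The second aim of \citet{BCK12} was to attain efficiently the minimax regret of a \emph{given} action set. They did so for the hypercube and, up to a logarithm, for the Euclidean ball, where the rate is only $\sqrt{dn}$. Later works treat $\ell_p$ balls \citep{BCL18}, paths in acyclic graphs \citep{Mai25}, and high-probability bounds on the ball \citep{May26}. One could hope that every action set with tractable linear optimization has such a policy, or even that one algorithm serves them all. We refute both hopes.

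Our first result is unconditional. Suppose that $\cA$ is accessed through linear optimization and projection oracles, and let $d^6\le n\le Q\le e^{d/28}$. There is a body with
$$R_n^*(\cA)=O\big(\sqrt{dn\log Q\log n}\big)$$
on which every program of fewer than $Q$ bits that makes at most $Q$ oracle calls has regret $\Omega(d\sqrt n)$ (Theorem~\ref{th:oracle}). The program may be written with complete knowledge of $\cA$; for instance, it may contain John's ellipsoid. Thus an action set can be as easy as the $d$-armed bandit statistically, and as hard as the worst action set computationally. We also prove that every symmetric body has minimax regret at least $\sqrt{dn}$ up to logarithms (Theorem~\ref{th:universal}). In the oracle model, the worst-case price of efficiency is therefore $\sqrt d$ up to logarithms.

Our second result uses no oracle. For each $\epsilon>0$ we define an explicit sequence of bodies over which linear functions can be optimized in polynomial time, and whose minimax regret is $O(d^{3/4+\epsilon}\sqrt{n\log n})$. An efficient policy with regret $o(d\sqrt n)$ on this one sequence would give an efficient factoring algorithm (Theorem~\ref{th:explicit}). Factoring can be replaced by any total NP search problem, and only worst-case hardness is needed. If the body is part of the input, then a regret of $d^{1/4-\epsilon}R_n^*(\cA)$ cannot be guaranteed in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{th:np}). The obstacle is specific to bandit feedback: with full information, the same explicit bodies have an efficient and nearly minimax policy (Theorem~\ref{th:full}).

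Both results come from one construction. \citet{Sha15} showed that a flat face shaped like a Euclidean ball can force a regret of order $d\sqrt n$. We attach long orthogonal spikes to each such face. A player who knows the spikes can use them as the exploration points in the ball strategy of \citet{BCK12}, which divides that regret by their length. We then show that any policy with small regret must locate a spike on the face chosen by the adversary, and we make this task hard.

Hiding a spike in a ball is the idea behind the oracle lower bound of \citet{Bri01} for the diameter. Encoding NP witnesses with a list-decodable code goes back to \citet{KS99}. Removing advice by a direct product bound is a standard device, see for example \citet{Aar05}.

The earlier hardness results that we know of concern either particular algorithms or other models. Optimistic policies are hard to implement on some tractable sets \citep{ZHC25}, but this leaves other policies available. With full information, mirror descent is nearly universal \citep{SST11}; \citet{GSJ24} compute an optimal regularizer in exponential time and show that checking strong convexity is hard. \citet{HKo16} prove oracle lower bounds for unstructured sets of experts. Closest in spirit is the work of \citet{BPDS25}, who construct a class of reward functions whose best action can be found with two queries, but not in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. In our setting the losses are linear, the action set is fixed and convex, and efficient $\sqrt n$ regret is always possible.

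\subsection{Outline of the paper}

Section~\ref{sec:spiked} defines the action sets, bounds their minimax regret, and shows that small regret requires finding spikes. Section~\ref{sec:oracle} treats oracle access, using random spikes. Section~\ref{sec:explicit} treats explicit action sets, using spikes built from Reed--Solomon codewords.

\section{Spiked balls}\label{sec:spiked}

Fix integers $1\le k\le m$ with $d=k+m\ge 8$, and a length $1\le L\le\sqrt m$. We identify $\R^d$ with $\R^k\times\R^m$ and write $\Pi$ for the projection on the second factor. A \emph{label} is a vector $\sigma\in\{-1,1\}^k$. To each label we attach a finite, possibly empty, set $S_\sigma\subset\R^m$ of vectors of norm $L$, called \emph{spikes}, with $S_\sigma=-S_\sigma=S_{-\sigma}$. The corresponding \emph{spiked ball} is
\begin{equation}\label{eq:body}
\cA=\conv\big\{(\sigma,x):\ \sigma\in\{-1,1\}^k,\ x\in B^m\cup S_\sigma\big\}.
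\end{equation}
It is a symmetric convex body, and $B^d\subset[-1,1]^k\times B^m\subset\cA\subset\sqrt d\,B^d$. We call it \emph{complete} if every $S_\sigma$ contains $m$ pairwise orthogonal spikes $u_{\sigma,1},\dots,u_{\sigma,m}$. We put $N=2^k+\sum_\sigma|S_\sigma|$.

A vector $v\in\R^m$ \emph{sees} the spike $u$ if $v\ne0$ and $u^\top v\ge\|v\|$. Unseen spikes do not matter for linear optimization. Indeed, if $v\neq0$ does not see $u\in S_\sigma$, then for every $y\in\R^k$,
\begin{equation}\label{eq:unseen}
(\sigma,u)^\top(y,v)<\|y\|_1+\|v\|=\max_{a\in[-1,1]^k\times B^m}a^\top(y,v).
\end{equation}

\subsection{A policy that explores with the spikes}

We combine the two algorithms of \citet{BCK12}. Their regularizer for the ball has, after rescaling by $\lambda>0$, the Legendre--Fenchel dual
$$\psi(v)=\|v\|-\lambda\log\big(1+\|v\|/\lambda\big),\qquad \nabla\psi(v)=\frac{v}{\lambda+\|v\|}.$$
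We run exponential weights over $N$ experts, one for each pair $(\sigma,u)$ with $u\in S_\sigma$ and one for each label $\sigma$. Their scores are the convex functions
$$G_{(\sigma,u)}(y,v)=\sigma^\top y+u^\top v,\qquad G_\sigma(y,v)=\sigma^\top y+\psi(v).$$
All their gradients lie in $\cA$. We also use John's exploration \citep{BCK12}, which is a distribution $\mu$ on $\cA$ whose second moment matrix $P_\mu$ satisfies $a^\top P_\mu^{-1}a\le d$ for all $a\in\cA$. The policy is given in Figure~\ref{fig:policy}.

\begin{figure}[t]
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Parameters:} $\eta,\lambda>0$, with $\gamma=\eta d\le1/2$.

\medskip
Start from $w_1=0$. In round $t$:
\begin{itemize}
\item[(a)] Put $v_t=\Pi w_t$ and $\delta_t=\lambda/(\lambda+\|v_t\|)$. Let $\omega_t$ be the distribution on experts with $\omega_t(e)\propto\exp(\eta G_e(w_t))$.
\item[(b)] With probability $\gamma$, play $a_t\sim\mu$. Otherwise draw $e\sim\omega_t$.
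\begin{itemize}
\item If $e=(\sigma,u)$, play $(\sigma,u)$.
\item If $e=\sigma$, play $(\sigma,v_t/\|v_t\|)$ with probability $1-\delta_t$. With probability $\delta_t$, play $(\sigma,\pm u_{\sigma,i})$ with a uniform sign and a uniform index $i$.
\end{itemize}
\item[(c)] Let $P_t$ be the second moment matrix of the distribution in (b). Put $\tz_t=(a_t^\top z_t)P_t^{-1}a_t$ and $w_{t+1}=w_t-\tz_t$.
\end{itemize}
\end{minipage}}
\caption{A policy for a complete spiked ball.}\label{fig:policy}
\end{figure}

\begin{theorem}\label{th:upper}
Every complete spiked ball satisfies, for all $n\ge1$,
$$R_n^*(\cA)\le5\sqrt{dn\log N}+\frac{5d}{L}\sqrt{n\log(n+1)}.$$
\end{theorem}

\begin{proof}
Let $\E_t$ be the expectation given the past and $z_t$. Then $\E_t\tz_t=z_t$ and $\E_t\,\tz_t^\top P_t\tz_t\le\E_t\,a_t^\top P_t^{-1}a_t=d$. Since $P_t\succeq\gamma P_\mu$, we also have
\begin{equation}\label{eq:range}
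|a^\top\tz_t|\le d/\gamma=1/\eta\qquad\text{for all }a\in\cA.
\end{equation}

Fix $t$. The vector $b_e=\nabla G_e(w_t)$ is the mean action played when expert $e$ is drawn. Write
$$\Delta_e=G_e(w_{t+1})-G_e(w_t)=-b_e^\top\tz_t+D_e .$$
By \eqref{eq:range} and convexity, $\eta|\Delta_e|\le1$ and $0\le\eta D_e\le2$. For a spike expert, $D_e=0$. For a label expert, note that $\psi(v)$ is a concave function of $\|v\|^2$ with derivative $1/(2\lambda+2\|v\|)$. Bounding this function by its tangent gives
\begin{equation}\label{eq:breg}
D_\sigma\le\frac{\delta_t}{2\lambda}\|\Pi\tz_t\|^2 .
\end{equation}
Let $\Phi(w)=\eta^{-1}\log\sum_e\exp(\eta G_e(w))$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, we get
\begin{align}
\Phi(w_{t+1})-\Phi(w_t)&\le\sum_e\omega_t(e)\big(\Delta_e+\eta\Delta_e^2\big)\label{eq:step}\\
&\le\sum_e\omega_t(e)\big(-b_e^\top\tz_t+2\eta(b_e^\top\tz_t)^2+5D_e\big).\nonumber
\end{align}

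We bound the last two terms through $P_t$. Let $\bar\omega=\sum_\sigma\omega_t(\sigma)$ be the total weight of the label experts. As $1-\gamma\ge1/2$,
$$\tz_t^\top P_t\tz_t\ge\frac12\sum_e\omega_t(e)(b_e^\top\tz_t)^2
\qquad\text{and}\qquad
\tz_t^\top P_t\tz_t\ge\frac{\bar\omega\delta_tL^2}{2m}\|\Pi\tz_t\|^2 .$$
The first inequality is Jensen's. The second keeps only the actions $(\sigma,\pm u_{\sigma,i})$ played by label experts, where the random sign cancels the cross terms. With \eqref{eq:breg}, it gives $\sum_e\omega_t(e)D_e\le\frac{m}{\lambda L^2}\tz_t^\top P_t\tz_t$. Moreover $\E_t\,a_t^\top z_t\le\sum_e\omega_t(e)b_e^\top z_t+2\gamma$. Taking expectations and summing over $t$,
$$\E\sum_{t=1}^na_t^\top z_t+\E\,\Phi(w_{n+1})\le\frac{\log N}{\eta}+6\eta dn+\frac{5d^2n}{\lambda L^2}.$$

The vector $\bar w=\E w_{n+1}=-\E\sum_tz_t$ has $\|\Pi\bar w\|\le n$. By Jensen's inequality,
$$\E\,\Phi(w_{n+1})\ge\max_eG_e(\bar w)\ge\max_{a\in\cA}a^\top\bar w-\lambda\log(1+n/\lambda).$$
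The theorem follows by taking $\eta=\sqrt{\log N/(6dn)}$ and $\lambda=(d/L)\sqrt{5n/\log(n+1)}\ge1$. If this choice has $\eta d>1/2$, then $n<d\log N$, and the trivial bound $R_n\le 2n$ suffices.
\end{proof}

\subsection{Small regret requires finding spikes}

Let $\nu$ be the law of the median of five independent uniform variables on $[-1,1]$. Its density $\frac{15}{16}(1-x^2)_+^2$ is continuously differentiable on $\R$. It has mean $0$, variance $1/7$, mean absolute value $5/16$ and Fisher information $10$.

For a label $\sigma$ and a horizon $n\ge d^6$, define the adversary $\cE_\sigma$ as follows. Put $\rho=\sqrt{m/(320n)}$. Draw $\theta\in\R^m$ once, with $\theta/\rho\sim\nu^{\otimes m}$. In round $t$, draw $\xi_t\sim\nu$ and $\zeta_t\sim\nu^{\otimes m}$ independently, and play
$$z_t=\Big(\frac{\xi_t-1}{4k}\,\sigma,\ \ \theta+\frac{\zeta_t}{4m}\Big).$$
Since $\rho\le1/(4m)$ and $L\le\sqrt m$, each of the two blocks contributes at most $1/2$ to $|a^\top z_t|$, so $z_t\in\cZ$. Given $\theta$, this adversary is i.i.d. It does not depend on the spikes, so it can be simulated without knowing them.

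The next proof adapts the lower bound of \citet{Sha15} for the cylinder. The new point is that the player is free to use the spikes of all the other labels.

\begin{theorem}\label{th:find}
Let $\cA$ be a spiked ball and $n\ge d^6$. Suppose that a policy has regret at most $d\sqrt n/1600$ against every i.i.d.\ adversary. Then for every label $\sigma$, when the policy plays against $\cE_\sigma$, with probability at least $1/n$ some $\Pi a_t$ sees a spike in $S_\sigma$.
\end{theorem}

\begin{proof}
Call an action $(s,x)\in\cA$ \emph{short} if $\|x\|\le1+\frac L2(k-\sigma^\top s)$. If $(s,x)$ is not short, then the affine function
$$(s',x')\mapsto\frac{x^\top x'}{\|x\|}-\frac L2(k-\sigma^\top s')$$
exceeds $1$ at $(s,x)$, and hence at one of the generating points in \eqref{eq:body}. It is at most $0$ at generating points with a label other than $\sigma$, and at most $1$ on $\{\sigma\}\times B^m$. So $x$ sees a spike in $S_\sigma$.

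We claim that a policy playing only short actions has regret at least $m\sqrt n/400$ on average over $\theta$. This implies the theorem. Indeed, let $p$ be the probability that the given policy ever selects an action that is not short, and modify the policy to play $0$ from that round on. The average regret changes by at most $2np$. Since $d\le2m$, we get $2np\ge m\sqrt n/800$. As $m\sqrt n\ge d^4/2\ge1600$, this gives $p\ge1/n$.

To prove the claim, we condition on the player's randomness and so assume that the policy is deterministic. Write $a_t=(s_t,x_t)$ and $r_t=\sigma^\top s_t/k$, and let $\Gamma=\E\sum_t(1-r_t)$. Let $\hat\theta_t$ be the conditional mean of $\theta$ given the feedback before round $t$. Shortness and $\|\hat\theta_t\|\le\rho\sqrt m$ give
$$x_t^\top\hat\theta_t\ge-\|\hat\theta_t\|-\frac{Lk\rho\sqrt m}{2}(1-r_t)\ge-\|\hat\theta_t\|-\frac{1-r_t}{8}.$$
The mean loss of $a_t$ is $-r_t/4+x_t^\top\theta$, and that of the action $(\sigma,-\theta/\|\theta\|)$ is $-1/4-\|\theta\|$. The average regret $\bar R$ therefore satisfies
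\begin{equation}\label{eq:bayes}
\bar R\ge\frac\Gamma8+\sum_{t=1}^n\big(\E\|\theta\|-\E\|\hat\theta_t\|\big).
\end{equation}
Every term is nonnegative. If $\Gamma\ge n/m^2$, then $\bar R\ge m\sqrt n/8$ because $\sqrt n\ge m^3$. From now on assume $\Gamma<n/m^2$.

We bound the estimation error by the argument of van Trees \citep[see][]{GL95}. The feedback is
$$\ell_t=-\frac{r_t}4+x_t^\top\theta+X_t,\qquad X_t=\frac{r_t\xi_t}{4}+\frac{x_t^\top\zeta_t}{4m}.$$
If $r_t=0$ and $x_t=0$, the round carries no information. In that case we let $\ell_t=X_t$ be a fresh draw from $\nu$ that the policy ignores. Given the past and $\theta$, the variable $X_t$ then always has a continuously differentiable density $f_t$ with compact support, which depends only on $a_t$. Let $J_t$ be its Fisher information.

For independent variables, Fisher information satisfies $1/J(X+X')\ge1/J(X)+1/J(X')$ \citep{Sta59}. So $J_t\le160/(r_t^2+\|x_t\|^2/m^2)$ whenever $x_t\ne0$. If $r_t\ge1/2$, then $J_t\le640$, while shortness and $\|x_t\|\le L$ give $\|x_t\|^2\le1+L^2k(1-r_t)$. If $r_t<1/2$, then $\|x_t\|^2J_t\le160m^2$. In both cases,
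\begin{equation}\label{eq:fisher}
\|x_t\|^2J_t\le640\big(1+m^2(1-r_t)\big).
\end{equation}

Let $f_0$ be the density of $\theta$. The joint density of $(\theta,\ell_1,\dots,\ell_n)$ is
$$f_0(\theta)\prod_{t=1}^nf_t\big(\ell_t+r_t/4-x_t^\top\theta\big).$$
For fixed $\ell_1,\dots,\ell_n$, it is continuously differentiable and compactly supported in $\theta$. Its logarithmic gradient in $\theta$ is
$$U=\nabla\log f_0(\theta)-\sum_{t=1}^n\frac{f_t'(X_t)}{f_t(X_t)}\,x_t .$$
Each summand has mean zero given $\theta$ and the past. By \eqref{eq:fisher},
$$\E\|U\|^2\le\frac{10m}{\rho^2}+640(n+m^2\Gamma)\le\frac{10m}{\rho^2}+1280n=\frac{14m}{\rho^2}.$$
Integration by parts in $\theta$ gives $\E(\hat\theta_t-\theta)^\top U=m$. The Cauchy--Schwarz inequality then yields $\E\|\hat\theta_t-\theta\|^2\ge m\rho^2/14$, and so
$$\E\|\hat\theta_t\|^2=\E\|\theta\|^2-\E\|\hat\theta_t-\theta\|^2\le m\rho^2/14 .$$
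On the other hand, $\E\|\theta\|\ge\E\|\theta\|_1/\sqrt m=\frac5{16}\rho\sqrt m$. By \eqref{eq:bayes},
$$\bar R\ge\Big(\frac5{16}-\frac1{\sqrt{14}}\Big)\frac{m\sqrt n}{\sqrt{320}}\ge\frac{m\sqrt n}{400},$$
which proves the claim.
\end{proof}

\section{No efficient minimax policy with oracle access}\label{sec:oracle}

An \emph{oracle policy} may ask two kinds of questions about $\cA$: the maximizer of least norm of a linear function, and the Euclidean projection of a point. The latter also decides membership and provides separating hyperplanes. The policy may randomize, and its other computations are unrestricted. It is \emph{valid} for $\cA$ if, given the oracle of $\cA$, it always plays in $\cA$.

We want to allow the policy to be tailored to $\cA$, so we rule out a whole family of policies with a single body. One such family consists of all programs of fewer than $Q$ bits. Another is obtained from any method that preprocesses $\cA$ for an unlimited time and keeps $Q$ bits.

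\begin{theorem}\label{th:oracle}
Let $d\ge8$ and $d^6\le n\le Q\le e^{d/28}$ be integers. Let $\cP$ be a family of at most $2^Q$ oracle policies, each making at most $Q$ calls. There is a symmetric convex body $B^d\subset\cA\subset\sqrt d\,B^d$ with
$$R_n^*(\cA)\le34\sqrt{dn\log Q\,\log(n+1)},$$
such that every policy in $\cP$ that is valid for $\cA$ has regret larger than $d\sqrt n/1600$ against some i.i.d.\ adversary.
\end{theorem}

\begin{proof}
Take $k=\lceil\log_2Q\rceil+2$, $m=d-k$ and $L=\sqrt{m/(14\log Q)}$. The assumptions give $m\ge d/2$ and $1\le L\le\sqrt m$. There are $M=2^{k-1}$ pairs of opposite labels, and $2Q\le M<4Q$.

For each pair $\pm\sigma$, draw an independent, uniformly random orthonormal basis of $\R^m$. Let $S_\sigma=S_{-\sigma}$ consist of its vectors multiplied by $\pm L$. We call these $M$ sets \emph{frames}. The resulting spiked ball is complete, with $N=2^k(2m+1)\le Q^2$ and $d/L\le\sqrt{28d\log Q}$. Theorem~\ref{th:upper} gives the stated bound on $R_n^*(\cA)$ for every outcome.

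Consider the following search game. A searcher adaptively submits \emph{probes} $v\in\R^m$, and a frame is revealed in full as soon as a probe sees one of its spikes. A spherical cap $\{x:x_1\ge\tau\}$ has measure at most $\exp(-m\tau^2/2)$ \citep[Lemma 2.2]{Bal97}. So a fixed probe reveals a given frame with probability at most
$$p=2m\exp\big(-m/(2L^2)\big)=2mQ^{-7}.$$
We first show that
\begin{equation}\label{eq:product}
\Prob(\text{$T$ probes reveal all $M$ frames})\le(Tp)^M .
\end{equation}
Fix the searcher's randomness and times $t_1,\dots,t_M\le T$. Consider the modified game in which frame $j$ is handed over just after probe $t_j$, whatever the probes see. In this game, probe $t_j$ depends only on the frames $i$ with $t_i<t_j$. Exposing the frames in order of their times shows that, with probability at most $p^M$, probe $t_j$ sees a spike of frame $j$ for every $j$. If the true game reveals the frames at exactly these times, the two games coincide and this event occurs. A union bound over the times proves \eqref{eq:product}.

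Next, a searcher can answer an oracle call with at most $M+1$ probes. Let $\cA'\subset\cA$ be the spiked ball built from the frames revealed so far.
\begin{itemize}
\item To maximize $a\mapsto a^\top(y,v)$ with $v\ne0$, probe $v$ and then maximize over $\cA'$. By \eqref{eq:unseen}, the set of maximizers is the same as over $\cA$. If $v=0$, the answer is $(\operatorname{sign}(y),0)$.
\item To project a point $b$, compute its projection $b'$ on $\cA'$ and probe $\Pi(b-b')$. If a new frame is revealed, start again. Otherwise $b'$ maximizes $a^\top(b-b')$ over $\cA$, so it is the projection of $b$ on $\cA$.
\end{itemize}

Suppose now that for every outcome of the frames, some valid policy in $\cP$ has regret at most $d\sqrt n/1600$ against all i.i.d.\ adversaries. Let the searcher pick a member of $\cP$ uniformly at random. For one label $\sigma$ in each pair, it simulates $nk$ independent runs of this policy against $\cE_\sigma$, and it probes every $\Pi a_t$. A run is abandoned if the policy receives feedback on which it is undefined. The number of probes is at most
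$$Mnk\big((M+1)Q+n\big)\le T:=20Q^5 .$$
With probability at least $2^{-Q}$, the searcher picks a valid policy with small regret. By Theorem~\ref{th:find}, some frame then stays hidden with probability at most $M(1-1/n)^{nk}\le Me^{-k}\le1/2$. So all frames are revealed with probability at least $2^{-Q-1}$. But $Tp=40m/Q^2\le1/2$, and \eqref{eq:product} bounds the same probability by $2^{-2Q}$. This is a contradiction.
\end{proof}

\subsection{Optimality of the factor $\sqrt d$}

For polynomial $n$ and $Q$, Theorem~\ref{th:oracle} exhibits a gap of order $\sqrt d/\log d$. The policy of \citet{HK16} is efficient and has regret $d\sqrt n$ up to logarithms. A polynomially larger gap would therefore require a body with minimax regret well below $\sqrt{dn}$, and we now show that there is none. This is the only lower bound in the paper that uses an adversary reacting to past actions. As in repeated games with incomplete information \citep{AM95}, the adversary keeps track of the player's posterior.

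\begin{theorem}\label{th:universal}
For every symmetric convex body $\cA\subset\R^d$ and all $n\ge d\ge2$,
$$R_n^*(\cA)\ge\frac{c\sqrt{dn}}{\log d\,\log n}.$$
\end{theorem}

\begin{proof}
Let $\|\cdot\|_\cA$ and $\|\cdot\|_\cZ$ be the norms with unit balls $\cA$ and $\cZ$. For a standard Gaussian vector $g$, put $E_\cA=\E\|g\|_\cA$ and $E_\cZ=\E\|g\|_\cZ$. Every symmetric convex body has an invertible linear image for which $E_\cA E_\cZ\le Cd\log d$ \citep{FT79,Pis89}. The game is invariant under such maps, so we assume this bound.

We also use Gaussian concentration. For any norm $|\cdot|$, any centered Gaussian vector $X$ and any $\Lambda\ge1$,
\begin{equation}\label{eq:conc}
\Prob\big(|X|>\Lambda\,\E|X|\big)\le\exp\big(-(\Lambda-1)^2/\pi\big).
\end{equation}

Let $\Lambda=C_0\sqrt{\log n}$ for a large constant $C_0$, and let $\tau=1/(\sqrt2\,\Lambda E_\cZ)$. Let $\theta,g_1,\dots,g_n$ be independent standard Gaussian vectors. Ignore the constraint $z_t\in\cZ$ for the moment, extend the policy arbitrarily to unbounded feedback, and put
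$$z_t=\tau\Big(\sqrt{d/n}\,(\hat\theta_t-\theta)+g_t\Big),$$
where $\hat\theta_t$ is the mean of $\theta$ given the earlier actions and feedback. The posterior of $\theta$ is Gaussian, and its covariance $\Sigma_t$ satisfies
$$\Sigma_t^{-1}=I_d+\frac dn\sum_{s<t,\ a_s\ne0}\frac{a_sa_s^\top}{\|a_s\|^2}.$$
Thus $\Sigma_t\preceq I_d$ and $\tr\Sigma_t\ge d^2/\tr\Sigma_t^{-1}\ge d/2$. Given the player's information, $z_t$ is a centered Gaussian vector with covariance at most $2\tau^2I_d$. Hence $\E\,a_t^\top z_t=0$, and the conditional mean of $\|z_t\|_\cZ$ is at most $1/\Lambda$. With $a^*=\theta/(\Lambda E_\cA)$ and $Y=\sum_t(a_t-a^*)^\top z_t$, we obtain
\begin{equation}\label{eq:Y}
\E Y=\frac{\tau}{\Lambda E_\cA}\sqrt{\frac dn}\,\sum_{t=1}^n\E\tr\Sigma_t\ge\frac{c\sqrt{dn}}{\Lambda^2\log d}.
\end{equation}

We now restore the constraints. The adversary plays $0$ from the first round in which $z_t\notin\cZ$, and $a^*$ is replaced by $0$ if $a^*\notin\cA$. For each $\theta$ this gives a legal adversary and a fixed comparator. So the worst-case regret is at least $\E Y'$, where $Y'$ is the modified sum.

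By \eqref{eq:conc}, $Y'\ne Y$ with probability at most $(n+1)\exp(-(\Lambda-1)^2/\pi)$. We have $|Y'|\le2n$. Also $|Y|\le(1+\|a^*\|_\cA)\sum_t\|z_t\|_\cZ$, and these norms have bounded fourth moments by \eqref{eq:conc}, so $\E Y^2\le Cn^2$. It follows that
$$|\E Y-\E Y'|\le Cn^{3/2}\exp\big(-(\Lambda-1)^2/(2\pi)\big).$$
For $C_0$ large enough, this is at most half of the right-hand side of \eqref{eq:Y}.
\end{proof}

\section{No efficient minimax policy for an explicit action set}\label{sec:explicit}

We now replace the oracle by a public algorithm. The spikes must be hard to find, and yet the spikes seen by any given vector must be easy to list. We obtain this from the following weighted list-decoding theorem of \citet{GS99}.

\begin{theorem}\label{th:gs}
Given nonnegative integer weights $W(i,j)$ for $(i,j)\in\F_q^2$ and a degree $1\le D<q$, one can list, in time polynomial in $q$ and $\sum_{i,j}W(i,j)$, all polynomials $f$ over $\F_q$ of degree at most $D$ such that
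$$\sum_{i\in\F_q}W(i,f(i))>\Big(D\sum_{i,j}W(i,j)^2\Big)^{1/2}.$$
\end{theorem}

A \emph{total search problem} is a polynomial-time predicate $V(\alpha,\beta)$ on pairs of $h$-bit strings such that every instance $\alpha$ has a solution, that is, a string $\beta$ with $V(\alpha,\beta)=1$. Equal lengths can always be arranged by padding. Factoring is an example, the solution being the list of prime factors.

Fix such a problem and $\epsilon\in(0,1/4)$. For $h\ge2$, define a spiked ball $\cA_h$ as follows.
\begin{enumerate}
\item Let $q$ be the least power of two with $q^{2\epsilon}\ge2h$. Put $m=q^2$, $k=h+1$ and $L=\sqrt q/(2h)$. Then $m^{1/4-\epsilon}\le L\le\sqrt m$, and $d=k+m$ is polynomial in $h$. Index the coordinates of $\R^m$ by $\F_q^2$.
\item Let $H$ be the $q\times q$ Sylvester--Hadamard matrix, with entries $\pm1$ and with rows and columns indexed by $\F_q$. For a polynomial $f$ and $l\in\F_q$, define a vector of norm $L$ by
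$$u_{f,l}(i,j)=\frac{H_{l,i}}{2h}\,\mathbf 1\{j=f(i)\}.$$
\item For $\alpha,\beta\in\{0,1\}^h$ and $b\in\F_q$, let $f_{\alpha,\beta,b}(X)=b+\sum_{s=1}^h\big(\alpha_sX^s+\beta_sX^{h+s}\big)$.
\item A label $\sigma$ encodes the instance $\alpha$ with $\alpha_s=\mathbf 1\{\sigma_s\ne\sigma_k\}$, so each instance has two opposite labels. For this $\alpha$, let $S_\sigma$ consist of all vectors $\pm u_{f,l}$ with $f=f_{\alpha,\beta,b}$, $V(\alpha,\beta)=1$ and $b,l\in\F_q$.
\end{enumerate}

A policy is \emph{efficient} if it is a randomized algorithm that runs in time polynomial in $d$ and $n$, plays rational points of the action set, and reads as many binary digits of each feedback as it likes within that time.

\begin{theorem}\label{th:explicit}
The bodies $\cA_h$ have the following properties.
\begin{itemize}
\item[(i)] A maximizer over $\cA_h$ of a rational linear function can be computed, to any requested number of digits, in polynomial time.
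\item[(ii)] For all $n$, $R_n^*(\cA_h)\le C\,d^{3/4+\epsilon}\sqrt{n\log(n+1)}$.
\item[(iii)] Fix an integer $\kappa\ge6$ and let $n=d^\kappa$. Suppose that, for all large $h$, an efficient policy on $\cA_h$ has regret at most $d\sqrt n/1600$ against every i.i.d.\ adversary. Then the search problem can be solved in randomized polynomial time. If the policy also uses polynomially many bits of advice depending on $h$, then the search problem has circuits of polynomial size.
\end{itemize}
\end{theorem}

\begin{proof}
We start with a polynomial-time \emph{decoder}. Given a rational $v\ne0$, it lists all pairs $(\sigma,u)$ such that $u\in S_\sigma$ and $v$ sees $u$. Rescale $v$ by a power of two so that $q\le\|v\|\le2q$, and put $W(i,j)=\lfloor|v(i,j)|\rfloor$. These weights sum to at most $2q^2$. If $v$ sees $u_{f,l}$ or $-u_{f,l}$, then $\sum_i|v(i,f(i))|\ge2h\|v\|$, and hence
$$\sum_iW(i,f(i))\ge2h\|v\|-q\ge(2h-1)\|v\|>\Big(2h\sum_{i,j}W(i,j)^2\Big)^{1/2}.$$
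So $f$ is on the list given by Theorem~\ref{th:gs} with $D=2h$. For each listed polynomial of the form $f_{\alpha,\beta,b}$, we read off $\alpha$ and $\beta$, evaluate $V(\alpha,\beta)$, and test the $2q$ vectors $\pm u_{f,l}$. Their labels are the two labels of $\alpha$.

(i) By \eqref{eq:unseen}, to maximize $a^\top(y,v)$ it suffices to compare $(\operatorname{sign}(y),v/\|v\|)$ with the pairs returned by the decoder on $v$. If $v=0$, take $(\operatorname{sign}(y),0)$.

(ii) Fix a label, its instance $\alpha$, and a solution $\beta$. The graphs of the $q$ polynomials $f_{\alpha,\beta,b}$, $b\in\F_q$, are disjoint, and the rows of $H$ are orthogonal. So the $q^2$ corresponding spikes are pairwise orthogonal, and $\cA_h$ is complete. Moreover $N\le2^{h+1}(1+2^{h+1}m)$, so $\log N\le C\sqrt d$. The bound now follows from Theorem~\ref{th:upper}.

(iii) Given an instance $\alpha$, take one of its labels $\sigma$. Simulate the policy against $\cE_\sigma$ and run the decoder on every nonzero $\Pi a_t$. By Theorem~\ref{th:find}, with probability at least $1/n$ the decoder finds a spike in $S_\sigma$, and with it a solution of $\alpha$. Solutions can be checked, so $O(n)$ repetitions succeed with probability at least $2/3$.

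It remains to carry out the simulation with finitely many bits. Let $T$ bound the running time of the policy. Its actions have at most $T$ bits, so each feedback is either identically zero or has a conditional density at most $2^{O(T)}\mathrm{poly}(d)$. Draw only the first $T'$ digits of the uniform variables that define $\cE_\sigma$. This determines each feedback within $2^{-T'}\mathrm{poly}(d)$. For a large enough polynomial $T'$, it determines the first $T$ digits of all $n$ feedbacks, except with probability $1/(2n)$. This changes the number of repetitions by a constant factor.

If the policy uses advice, the same advice serves all instances of length $h$. Reducing the failure probability below $2^{-h}$ by repetition, and then fixing the random bits, gives a circuit of polynomial size.
\end{proof}

Totality was used only to give every label its spikes. When the body is part of the input, one instance is enough, and the hardness of NP suffices.

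\begin{theorem}\label{th:np}
Let $\epsilon\in(0,1/4)$. Suppose that a randomized algorithm receives a horizon $n$ and a polynomial-time program for linear optimization over a symmetric convex body $B^d\subset\cA\subset\sqrt d\,B^d$. Suppose that it runs in time polynomial in $d$, $n$, and the length and running time of the program, and that it guarantees
$$R_n\le d^{1/4-\epsilon}R_n^*(\cA)$$
against every i.i.d.\ adversary. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
Take a Boolean formula, and add unused variables until their number $h$ is large and exceeds the length of the formula. Repeat the construction above with $\epsilon/2$ in place of $\epsilon$ and with $k=1$. Let $S_1=S_{-1}$ consist of the vectors $\pm u_{f,l}$ with $f=f_{0,\beta,b}$, where $\beta$ ranges over the satisfying assignments. The decoder gives a polynomial-time optimization program for this body, and the program can be written down from the formula.

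If the formula is satisfiable, the body is complete. By Theorem~\ref{th:upper}, at $n=d^6$ the algorithm then has regret at most $Cd^{1-\epsilon/2}\sqrt{n\log(n+1)}\le d\sqrt n/1600$. The simulation in the previous proof finds a satisfying assignment with probability at least $2/3$. We accept only when such an assignment is found, so an unsatisfiable formula is never accepted.
\end{proof}

The exponent $1/4$ is set by the decoding radius in Theorem~\ref{th:gs}. We do not know whether the exponent $1/2$ of Theorem~\ref{th:oracle} can be reached by explicit bodies. Our results also leave open the case of polytopes given by polynomially many inequalities.

\subsection{The role of bandit feedback}

A spike has two uses: it is a competitor, and it is a source of information. Only the second use causes the hardness, as the full information problem on the same bodies shows.

\begin{theorem}\label{th:full}
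If $z_t$ is revealed after each round, then an efficient policy on $\cA_h$ has regret at most $C\sqrt{n(d^{\epsilon}+\log(dn))}$, while every policy has worst-case regret at least $c\sqrt n$.
\end{theorem}

\begin{proof}
For the lower bound, multiply a fixed boundary point of $\cZ$ by independent random signs.

For the upper bound, let $\eta=\sqrt{\log(Nn)/n}$. We may assume $\eta\le1$, since otherwise $R_n\le2n$ suffices. Use the experts of Section~\ref{sec:spiked} with $w_t=-\sum_{s<t}z_s$, and replace $\psi$ by
$$\psi(v)=\sqrt{n+\|v\|^2}+\frac{\log(Nn)}{\eta}.$$
Play $a_t=\sum_e\omega_t(e)\nabla G_e(w_t)$. Now $|\Delta_e|\le1$, $D_e\le1/(2\sqrt n)$ and $\Phi(w)\ge\max_{a\in\cA_h}a^\top w$. Summing \eqref{eq:step} gives
$$R_n\le\Phi(0)+\eta n+\sqrt n/2\le C\sqrt{n\log(Nn)},$$
and $\log N\le C(d^\epsilon+\log d)$.

It remains to compute $a_t$. A spike expert whose spike is not seen by $\Pi w_t$ has weight at most $1/(Nn)$, by comparison with its label expert. Dropping all these experts and renormalizing adds at most $2$ to the regret. The other spike experts are listed by the decoder, and the sums over the $2^k$ label experts factorize over the coordinates of $\sigma$. Finally, rounding the losses and actions to inverse polynomial accuracy, and shrinking the actions slightly to stay in $\cA_h$, adds $O(1)$.
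\end{proof}

\end{document}
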